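# Sharp limits of optimal subsampling for Cox models under length-biased right-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

A large prevalent cohort can be analysed by solving the Qin–Shen estimating equation on an inverse-probability-weighted subsample of $r$ of its $n$ records. Feng, Ba, Shi and Ouyang (2026) proposed sampling in proportion to Schoenfeld residuals, with a stated minimal asymptotic mean squared error $V_S/r$. We determine how far this proposal can be improved, assuming bounded covariates, a finite lifetime moment of order above one, and a known censoring law.

Among probabilities bounded below by a multiple of $1/n$, the true optimum is a different quantity $V_*/r$. For scalar or elliptical covariates we prove $V_*\le(1+1/e)^2V_S$, and the constant is sharp. For a binary covariate we find the exact worst case at every hazard ratio, and we show that $V_*/V_S$ can be arbitrarily small.

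Without uniform mixing, the proposed probabilities have a phase transition. Suppose that the covariates are indicators, the censoring time has finite mean, $r^3\log n=o(n)$, and the two smallest relative risks have ratio $\theta>1$. The error is then of order $r^{-1/2}$ for $\theta<2$, of order $(\log r/r)^{1/2}$ for $\theta=2$, and of order $r^{-1/\theta}$, with a stable limit, for $\theta>2$. With mixing, the proposed algorithm can still be improved by an unbounded factor. Finally, the standard alternative of sampling by score residuals can be inconsistent when it is used without mixing and $r^2\log n=o(n)$.

## 1 Introduction

The proportional hazards model (Cox, 1972) is the usual way to relate covariates to a lifetime. Registries now supply so many records that the model is often fitted to a weighted subsample.

Many registries recruit subjects whose disease has already begun. Long lifetimes are then overrepresented, and limited follow-up adds right censoring. Wang (1996) removed the length bias by weighting the risk sets. Qin and Shen (2010) extended this correction to censored data with their estimating equation EE-II.

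Optimal subsampling selects a record with probability proportional to its influence on the estimator (Wang, Zhu and Ma, 2018; Ting and Brochu, 2018). For ordinary right-censored data, such designs were developed by Keret and Gorfine (2023), Qiao et al. (2024) and Zhang et al. (2024). The last of these papers identifies the score residual as the optimal size measure, using a limit theorem that requires probabilities of order at least $1/n$. Wang and Xi (2026) give a second-order theory for M-estimators when the sampling rule is bounded away from zero. Su and Wang (2025) obtain faster rates by adding full-data moments, which changes the estimator.

Feng et al. (2026) brought optimal subsampling to EE-II. Their variance formula, and hence their design, uses the Schoenfeld residual instead of the score residual. This happens because their proof replaces the subsample risk-set mean by the full-data mean. The difference is of order $r^{-1/2}$ and contributes to the limit.

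In this paper we measure the consequences. Theorem 1 gives the correct limit and the resulting lower bound over designs. It adapts known arguments (Lin and Wei, 1989; Binder, 1992; Zhang et al., 2024). The new results, all under Assumptions 1 and 2 below, are these.

- Theorem 2 compares the true optimum with the Schoenfeld formula, with a sharp constant for scalar or elliptical covariates. For a binary covariate, asymptotic variance below $7.49/r$ is attainable whatever the censoring, prevalence, baseline and hazard ratio.
- Theorem 3 shows that the unmixed Schoenfeld design loses the root-$r$ rate once the two smallest relative risks differ by a factor of two. It concerns indicator covariates, censoring with finite mean, and $r^3\log n=o(n)$.
- Corollary 1 shows that mixing with the uniform distribution leaves an unbounded loss.
- Theorem 4 gives length-biased models in which the unmixed score-residual design is inconsistent for $r^2\log n=o(n)$.

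The threshold in Theorem 3 has a textbook ancestor: importance sampling of an exponential law from one with at least twice its rate has infinite variance. Stable limits for inverse-probability-weighted means were obtained by Ma and Wang (2020). Here the heavy-tailed weights are produced by the design itself, and they also enter the denominator of every risk-set mean.

Section 2 describes the model and states the general results. Section 3 treats two-sample examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Data and models

### 2.1 Length-biased right-censored data

A subject with covariate $x\in\mathbb R^p$ has lifetime distribution
$$F_x(t)=1-\exp\{-\theta_x\Lambda_0(t)\},\qquad \theta_x=\exp(\beta_0^\top x),$$
with mean $\mu_x$. Given $X=x$, the entry time and lifetime $(A,T)$ of a recruited subject have law $I(0<a<t)\,da\,F_x(dt)/\mu_x$. With residual censoring time $C$, put $Y=A+\min(T-A,C)$ and $\delta=I(T-A\le C)$. The data are $n$ independent copies of $Z=(A,Y,\delta,X)$, with law $P$ and empirical measure $\mathbb P_n$.

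Let $w(y)=\int_0^yP(C\ge t)\,dt$. For a finite measure $Q$ on records, the EE-II function is
$$U_Q(b)=Q[\delta\{X-\bar X_Q(Y,b)\}],\qquad
\bar X_Q(t,b)=\frac{Q[\delta I(Y\ge t)e^{b^\top X}X/w(Y)]}{Q[\delta I(Y\ge t)e^{b^\top X}/w(Y)]}.$$
We use all failures, as in the first form of EE-II displayed by Feng et al. With a finite horizon, their unmixed design would never select the later failures, although these belong to every risk set.

The estimator $\hat\beta_{\rm full}$ is the root of $U_{\mathbb P_n}$. Now draw $r$ records with replacement using probabilities $\pi_i$, and let $P^*$ give mass $(rn\pi_i)^{-1}$ to each draw of record $i$. The estimator $\hat\beta_{\rm sub}$ is the root of $U_{P^*}$.

Put $H=\Lambda_0(Y)$ and $v=w\circ\Lambda_0^{-1}$. The function $v$ is positive and nondecreasing on $(0,\infty)$. Integrating out $A$ gives
$$P(\delta=1,\,X\in dx,\,H\in du)=\theta_xe^{-\theta_xu}v(u)\,du\,m(dx),\qquad m(dx)=P(X\in dx)/\mu_x.\tag{1}$$
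With $\bar x(u)=E(X\mid\delta=1,H=u)$, the Schoenfeld residual and the score residual are
$$s=\delta\{X-\bar x(H)\},\qquad
\phi=s-\frac{\delta\theta_X}{v(H)}\int_0^H\{X-\bar x(u)\}v(u)\,du.$$
Write $\Psi=E(ss^\top)$.

To define empirical versions, let $p_{ij}$ be the normalized weight of record $j$ in $\hat X_i=\bar X_{\mathbb P_n}(Y_i,\hat\beta_{\rm full})$. Set
$$\hat s_j=\delta_j(X_j-\hat X_j),\qquad
\hat\phi_j=\hat s_j-\sum_{i:\delta_i=1}p_{ij}(X_j-\hat X_i),\qquad
\hat\Psi=-\partial_bU_{\mathbb P_n}(\hat\beta_{\rm full}).$$

### 2.2 Asymptotic properties and subsampling

**Assumption 1.** The covariate is bounded and has nonsingular covariance, and $\Lambda_0$ is continuous. For some $\varepsilon>0$, $\int t^{1+\varepsilon}F_x(dt)$ is bounded over the support of $X$.

**Assumption 2.** The time $C$ is independent of $(A,T,X)$, $P(C>0)>0$, and $w$ is known.

**Assumption 3.** The probabilities, which may depend on the data and on a pilot sample, satisfy $\max_{i:\delta_i=1}(n\pi_i)^{-1}=O_P(1)$.

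Assumptions 1 and 2 are in force throughout. Every model constructed below has a constant censoring time $c$, as in the data analysis of Feng et al. In that case the full-data Kaplan–Meier estimator returns $w(y)=\min(y,c)$ exactly once one record is censored.

Let $B=\Psi^{-1}$ for the A-criterion and $B=I$ for the L-criterion, with empirical version $\hat B$. Define
$$\pi_i^S\propto\|\hat B\hat s_i\|,\quad V_S=(E\|Bs\|)^2,\qquad
\pi_i^\phi\propto\|\hat B\hat\phi_i\|,\quad V_*=(E\|B\phi\|)^2.$$
The design $\pi^S$ is that of Theorems 2 and 3 of Feng et al., and $V_S$ is the limit of the minimum that they derive. The design $\pi^\phi$ is the EE-II version of the design of Zhang et al. (2024).

**Theorem 1.** *Let Assumption 3 hold, $r\to\infty$ and $r\le n$. Put $\Gamma_n=n^{-2}\sum_{i:\delta_i=1}\phi_i\phi_i^\top/\pi_i$. Given the data and $\pi$, the bounded-Lipschitz distance between the law of $\sqrt r(\hat\beta_{\rm sub}-\hat\beta_{\rm full})$ and $N(0,\Psi^{-1}\Gamma_n\Psi^{-1})$ tends to zero in probability.*

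*The criterion $V_n(\pi)=\operatorname{tr}(B\Gamma_nB^\top)$ satisfies $V_n(\pi)\ge V_*+o_P(1)$. For fixed $\lambda\in(0,1)$, the design $(1-\lambda)\pi^\phi+\lambda/n$ has $V_n\le V_*/(1-\lambda)+o_P(1)$.*

Thus $V_*$ is the exact limit of what these designs can achieve. The next result compares it with $V_S$.

**Theorem 2.** *(a) For either criterion, $V_*\le4V_S$. If $E(X\mid\beta_0^\top X)$ is an affine function of $\beta_0^\top X$, then*
$$V_*\le(1+e^{-1})^2V_S,$$
*and this constant cannot be lowered.*

*(b) Let $X\in\{0,1\}$ have hazard ratio $\theta=e^{\beta_0}>1$, and use the A-criterion. Then $V_S=4$. As the prevalence, baseline and censoring law vary,*
$$\inf V_*=0,\qquad \sup V_*=4\left(e^{-1}+\theta^{-1/(\theta-1)}\right)^2.$$

**Remark 1.** The condition in (a) always holds when $p=1$. It also holds for elliptical population covariates, because length bias reweights $x$ only through $\beta_0^\top x$. The supremum in (b) is below $4(1+1/e)^2\approx7.484$. It exceeds 4 once $\theta$ passes a threshold of about 4.05. Beyond that threshold, there are models in which no design satisfying Assumption 3 attains $V_S$.

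We now turn to the error that $\pi^S$ actually produces.

**Theorem 3.** *Let $X\in\{0,1\}^p$ and $EC<\infty$. Suppose that $\theta_x$ has a unique minimizer $x_0$ on the support of $X$, and let $\theta=\min_{x\ne x_0}\theta_x/\theta_{x_0}$ over that support. Sample with $\pi^S$ under either criterion, with $r\to\infty$ and $r^3\log n=o(n)$.*

*(a) If $\theta<2$, then $\sqrt r(\hat\beta_{\rm sub}-\hat\beta_{\rm full})$ converges in law to a centred normal vector with covariance $V_S^{1/2}\Psi^{-1}E(\phi\phi^\top/\|Bs\|;\,\delta=1)\Psi^{-1}$.*

*(b) If $\theta=2$, then $(r/\log r)^{1/2}(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\xrightarrow{d}\xi\,N(0,1)$ for a vector $\xi\ne0$.*

*(c) If $\theta>2$, then $r^{1/\theta}(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\xrightarrow{d}\xi\,S_\alpha$ for a vector $\xi\ne0$. Here $S_\alpha$ is a mean-zero, totally right-skewed stable variable of index $\alpha=\theta/(\theta-1)$.*

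**Remark 2.** Late risk sets consist almost entirely of subjects with covariate $x_0$. Their Schoenfeld residuals are tiny, so they are seldom drawn. Their score residuals do not vanish, because they belong to all earlier risk sets. In case (c), uniform sampling is better than $\pi^S$ by a factor of order $r^{1/2-1/\theta}$.

## 3 Two-sample examples

In this section $X\in\{0,1\}$, $\theta=e^{\beta_0}>1$, and we use the A-criterion.

Algorithm 1 of Feng et al. estimates $\pi^S$ from a pilot and mixes it with the uniform distribution in proportion $\lambda\in(0,1)$, following Hesterberg (1995). We take the pilot to be a simple random sample without replacement whose size tends to infinity. After the last pilot failure, the pilot risk-set mean may be given any value in $[0,1]$.

**Corollary 1.** *For this algorithm, $V_n$ converges in probability to a constant $V_\lambda$.*

*(a) For every $\theta>1$ and $\lambda\in(0,1)$, the supremum of $V_\lambda/V_*$ over two-sample models is infinite.*

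*(b) Fix $\lambda$, $\theta$, the baseline and the prevalence. Let $C\equiv c\downarrow0$, so that $d=P(\delta=1)\to0$. Then*
$$V_\lambda\asymp\begin{cases}1,&\theta<2,\\ \log(1/d),&\theta=2,\\ d^{-(\theta-2)/(\theta-1)},&\theta>2.\end{cases}$$

The variance stated in Theorem 4 of Feng et al. has limit at most $4/(1-\lambda)$. For $\theta\ge2$, the asymptotic coverage of an interval based on it therefore tends to zero as censoring becomes heavy. Table 1 evaluates the formulas above.

*Table 1. Theoretical values for a binary covariate.*

| $\theta$ | $V_S$ | $\sup V_*$ | Error under $\pi^S$ (Theorem 3) | Order of $V_\lambda$ as $d\to0$ |
|---|---|---|---|---|
| 1.5 | 4 | 2.64 | $r^{-1/2}$ | $1$ |
| 2 | 4 | 3.01 | $(\log r/r)^{1/2}$ | $\log(1/d)$ |
| 4 | 4 | 3.98 | $r^{-1/4}$ | $d^{-2/3}$ |
| 10 | 4 | 5.22 | $r^{-1/10}$ | $d^{-8/9}$ |

The unbounded improvements in Theorem 2(b) and Corollary 1(a) come from one family. For $D\ge\theta$, let
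$$v(u)=(e^u+e^{\theta u})e^{-\min(u,1)}\quad(u\le D),\qquad v(u)=v(D)\quad(u>D),\qquad m\{0\}=\theta\,m\{1\}.\tag{2}$$
This model is realized by $\Lambda_0^{-1}(u)=v(u)+(u-D)_+$, $C\equiv v(D)$ and $P(X=x)\propto m\{x\}\mu_x$. The same family shows that replacing $\pi^S$ by $\pi^\phi$ is not enough on its own.

**Theorem 4.** *Fix $\theta>1$ and $h>0$, and take $D$ sufficiently large in (2). Sample with $\pi^\phi$, with $r\to\infty$ and $r^2\log n=o(n)$. With probability tending to one, $U_{P^*}$ has no root in $(-\infty,\beta_0+h]$, although $\hat\beta_{\rm full}\to\beta_0$ in probability.*

In this model the score residual vanishes for low-risk failures over a whole time interval. Those records have no first-order influence, but omitting all of them changes the target. No such interval exists when the length-bias weight $v$ is constant.

## 4 Conclusion

Under Assumptions 1–3, the best criterion value for weighted EE-II is $V_*$, and a mixture of score-residual and uniform probabilities approaches it. The examples show that both ingredients matter. Schoenfeld probabilities can lose a power of $r$, and unmixed score-residual probabilities can lose consistency.

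The lower bound concerns this estimator, and it does not restrict methods that use additional full-data sums. We have not treated an estimated censoring law, except when censoring is constant. Theorem 3 does not cover continuous covariates, so it does not describe the simulations of Feng et al. Without the linearity condition, Theorem 2 places the best constant between $(1+1/e)^2$ and 4, and its exact value remains open.

## Appendix. Proofs

Constants in $\lesssim$ and $\asymp$ may depend on the model. Let
$$R(u)=\int\theta_xe^{-\theta_xu}m(dx),\qquad f=Rv,$$
so that $f$ is the subdensity of $H$ for failures. For discrete covariates, write $R_x(u)=m\{x\}\theta_xe^{-\theta_xu}$.

Let $\theta_{\min}$ be the smallest relative risk. Markov's inequality and Assumption 1 give $v(u)\le\Lambda_0^{-1}(u)\lesssim e^{\theta_{\min}u/(1+\varepsilon)}$. Hence $f$ is bounded and decays exponentially. Since $\|\phi\|\lesssim\delta(1+H)$, all moments of $\phi$ are finite.

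Put $\kappa(z)=\min(z,z^2)$. For $z,z'\ge0$ we have $\kappa(z+z')\le4\kappa(z)+4\kappa(z')$ and $z\le\kappa(z)^{1/2}+\kappa(z)$.

Theorem 1 rests on the following expansion.

**Lemma 1.** *(a) Let $(Q,k)=(\mathbb P_n,n)$, or let $(Q,k)=(P^*,r)$ under the conditions of Theorem 1. The root of $U_Q$ equals $\beta_0+\Psi^{-1}Q\phi+o_P(k^{-1/2})$, and $P\phi=0$.*

*(b) With $\rho_n=(\log n/n)^{1/2}$, each of $\|\hat\Psi-\Psi\|$, $n^{-1}\sum_i\|\hat s_i-s_i\|$ and $n^{-1}\sum_i\|\hat\phi_i-\phi_i\|$ is $O_P(\rho_n)$.*

*Proof.* By making $\pi$ uniform on an event of arbitrarily small probability, we may assume that $(n\pi_i)^{-1}\lesssim1$ for failures. Define
$$g_u(Z)=\frac{\delta I(H\ge u)\theta_X}{v(H)R(u)},\qquad e_Q(u)=\|(Q-P)[g_u\cdot(1,X,XX^\top)]\|.$$
By (1), $Pg_u=1$ and $P(g_uX)=\bar x(u)$. Also $g_u\lesssim1/f(u)$, so $Pg_u^2\lesssim1/f(u)$.

Write $\bar X_Q(u)$ for the risk-set mean at $\beta_0$ on the $H$ scale. Then $\|\bar X_Q-\bar x\|\lesssim\min(1,e_Q)$, and
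$$\bar X_Q(u)-\bar x(u)-Q[g_u\{X-\bar x(u)\}]=\{\bar X_Q(u)-\bar x(u)\}(1-Qg_u)=O\{\kappa(e_Q(u))\}.\tag{A1}$$
Choose $L\asymp\log k$ with $\int_L^\infty f\le k^{-2}$, and put $J=\delta I(H\le L)$. Note that $E\{J/f(H)\}=L$. We claim that
$$E\,Q[J\kappa\{e_Q(H)\}]\lesssim L/k.\tag{A2}$$

For $Q=\mathbb P_n$, condition on the record at which $e_Q$ is evaluated. Its own contribution to $e_Q$ is $\lesssim1/(nf)$. The contribution of the other records has second moment $\lesssim1/(nf)$. This proves (A2), for any value of $L$.

For $Q=P^*$, condition on the data, on $\pi$, and on the draw at which $e_Q$ is evaluated. That draw contributes $\lesssim1/(rf)$ to the error of $P^*-\mathbb P_n$. The other draws contribute a centred term with second moment $\lesssim(1+e_{\mathbb P_n})/(rf)$ and first absolute moment $\lesssim1+e_{\mathbb P_n}$. Use the former bound when $e_{\mathbb P_n}\le1$ and the latter otherwise. The conditional mean of $\kappa(e_{P^*})$ is then $\lesssim1/(rf)+\kappa(e_{\mathbb P_n})$. Averaging over the weighted draw amounts to integrating against $\mathbb P_n$, and (A2) follows.

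Next let $K(Z,Z')=J\,g_H(Z')\{X'-\bar x(H)\}$. This kernel has three properties.

- Its $P$-integral over $Z'$ is zero.
- Its $P$-integral over $Z$ is $(s-\phi)(Z')$, up to $O(k^{-2})$ in $L^1(P)$. The error is zero for $L=\infty$, which gives $P\phi=Ps=0$.
- We have $(P\otimes P)\|K\|^2\lesssim L$ and $E\|K(Z,Z)\|\lesssim L$.

By the first property, $(Q\otimes Q)K-(P\otimes Q)K=(Q-P)^{\otimes2}K$. The squared $Q$-mass of a failure has conditional mean $\lesssim1/(nk)$, so pairs of identical records contribute $O_P(L/k)$.

Set $K$ to zero on such pairs and expand $Q-P=(Q-\mathbb P_n)+(\mathbb P_n-P)$. Each resulting term is centred in both arguments. Computing variances first given the data shows that each has second moment $\lesssim k^{-2}(P\otimes P)\|K\|^2$. Failures with $H>L$ have bounded summands and expected total mass at most $k^{-2}$. Together with (A1) and (A2), this yields
$$U_Q(\beta_0)=Q\phi+O_P(L/k).$$

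The matrix $-\partial_bU_Q$ is the $Q$-integral of risk-set covariances. It is positive semidefinite and Lipschitz in $b$ with constant $O_P(1)$. At $\beta_0$, each risk-set covariance is within $O\{\min(1,e_Q)\}$ of its population value. By (A2) and Cauchy–Schwarz, $-\partial_bU_Q(\beta_0)=\Psi+O_P\{(L/k)^{1/2}\}$. Since $\Psi$ is positive definite and $Q\phi=O_P(k^{-1/2})$, part (a) follows. The same estimates give the bounds for $\hat\Psi$ and $\hat s$.

For $\hat\phi$, take $k=n$ and note that all failures have $H\le L$ with probability at least $1-1/n$. For each failure $i$,
$$\sum_j|p_{ij}-g_{H_i}(Z_j)/n|+\|\hat X_i-\bar x(H_i)\|\lesssim\|\hat\beta_{\rm full}-\beta_0\|+e_{\mathbb P_n}(H_i).$$
By (A2), $\hat s_j-\hat\phi_j$ is therefore within $O_P(\rho_n)$ of $n^{-1}\sum_iK(Z_i,Z_j)$, on average over $j$. By the properties of $K$, this last quantity is within $O(\rho_n)$ of $s_j-\phi_j$ in mean. ∎

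### Proof of Theorem 1

By Lemma 1,
$$\hat\beta_{\rm sub}-\hat\beta_{\rm full}=\Psi^{-1}(P^*-\mathbb P_n)\phi+o_P(r^{-1/2}).$$
Conditionally, $P^*\phi$ is an average of $r$ independent terms with covariance $\Gamma_n+o_P(1)$ and third absolute moment $O_P(1)$. Lyapunov's theorem gives the normal approximation. Cauchy–Schwarz gives $V_n(\pi)\ge(\mathbb P_n\|B\phi\|)^2$, which tends to $V_*$.

Suppose that sizes $t_i\ge0$ satisfy $n^{-1}\sum_i|t_i-t(Z_i)|\to0$ in probability, where $0<Et<\infty$. For $\pi_i=(1-\lambda)t_i/\sum_jt_j+\lambda/n$,
$$V_n(\pi)\xrightarrow{P}E\frac{\|B\phi\|^2}{(1-\lambda)t/Et+\lambda}.\tag{A3}$$
This holds because $z\mapsto\{(1-\lambda)z+\lambda\}^{-1}$ is bounded and Lipschitz on $[0,\infty)$, and $E\|\phi\|^4<\infty$. Lemma 1(b) allows $t=\|B\phi\|$, for which the limit is at most $V_*/(1-\lambda)$. ∎

Theorem 2 needs an inequality for the operator
$$\mathcal T_\eta q(u)=q(u)-\eta\int_0^ue^{-\eta(u-t)}q(t)\,dt,\qquad\eta>0.$$
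Let $\|\cdot\|_1$ denote the norm of $L^1(0,\infty)$. Put $\ell(z)=z^{-1/(z-1)}$ for $z>1$, and $\ell(1)=1/e$.

**Lemma 2.** *For integrable, possibly vector-valued $q$, $\|\mathcal T_\eta q\|_1\le2\|q\|_1$. If $q\ge0$, $z\ge1$ and $e^{z\eta u}q(u)$ is nondecreasing, then $\|\mathcal T_\eta q\|_1\le2\ell(z)\|q\|_1$. Equality holds for $q(u)=e^{-z\eta u}$.*

*Proof.* The first bound follows from Fubini's theorem. Next, $\mathcal T_\eta q$ is the derivative of $G(u)=\int_0^ue^{-\eta(u-t)}q(t)\,dt$. For $q(u)=e^{-z\eta u}$, the function $G$ rises from zero to $\ell(z)/(z\eta)$ and then falls to zero. This gives equality.

Any $q$ satisfying the monotonicity condition is, almost everywhere, a nonnegative mixture of right translates of this exponential. The operator commutes with right translation, so the triangle inequality completes the proof. ∎

### Proof of Theorem 2

Put $q_x(u)=\{x-\bar x(u)\}\theta_xe^{-\theta_xu}v(u)$. By (1),
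$$E\|Bs\|=\int\|Bq_x\|_1\,m(dx),\qquad E\|B\phi\|=\int\|\mathcal T_{\theta_x}Bq_x\|_1\,m(dx).$$
Lemma 2 gives $V_*\le4V_S$.

Now assume the linearity condition. The law of $X$ among failures at $u$ is its marginal law reweighted by a function of $\beta_0^\top x$. Thus $\bar x(u)$ is a fixed affine function of $\beta_0^\top\bar x(u)$. Moreover,
$$\frac{d}{du}\beta_0^\top\bar x(u)=-\operatorname{Cov}(\beta_0^\top X,\theta_X\mid\delta=1,H=u)\le0.$$
Hence $b^\top B\bar x(u)$ is monotone for every vector $b$. Changing the sign of $b$ if necessary, take it to be nonincreasing.

Then $e^{\theta_xu}(b^\top Bq_x)_+$ is nondecreasing. Lemma 2 applies with factor $2/e$ to the positive part of $b^\top Bq_x$, and with factor 2 to its negative part. The two parts have equal total mass, since $\int q_x(u)\,m(dx)=0$. Therefore
$$E|b^\top B\phi|\le(1+e^{-1})E|b^\top Bs|.$$
Averaging over $b$ on the unit sphere proves the inequality in (a). Its sharpness follows from (b) as $\theta\to\infty$.

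For (b), let
$$\psi=m\{1\}q_1=-m\{0\}q_0=\frac{R_0R_1v}{R_0+R_1}.$$
Then $\Psi=\|\psi\|_1$ and $E|s|=2\Psi$, so $V_S=4$. Also
$$V_*^{1/2}=\frac{\|\mathcal T_1\psi\|_1+\|\mathcal T_\theta\psi\|_1}{\|\psi\|_1}.\tag{A4}$$
The function $e^{\theta u}\psi(u)$ is proportional to $vR_0/(R_0+R_1)$, which is nondecreasing. Lemma 2 bounds (A4) by $2\ell(\theta)+2/e$.

To approach this bound, take $\Lambda_0(t)=(t-1)_+$ and $C\equiv1$, so that $v\equiv1$, and let $P(X=1)\to0$. Then $\psi/R_1(0)\to e^{-\theta u}$ in $L^1$. The operators are bounded, so the equality case of Lemma 2 gives the supremum.

For the infimum, use model (2) and drop the common factor $m\{0\}$, which cancels in (A4). Then
$$\psi(u)=e^{-\min(u,1)}\quad(u\le D),\qquad\psi(u)\le e^{-1-(u-D)}\quad(u>D).$$
The function $\psi$ is continuous and is strictly decreasing outside $[1,D]$. Integration by parts gives
$$e^{\eta u}\mathcal T_\eta\psi(u)=1+\int_0^ue^{\eta t}\psi'(t)\,dt.\tag{A5}$$
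Consequently $\|\mathcal T_\eta\psi\|_1\le2/\eta$. Since $\|\psi\|_1\ge D/e$, we obtain $V_*\le16e^2/D^2$. ∎

### Proof of Theorem 3

We use two classical results.

- For martingale differences and $1\le\gamma\le2$, $E|\sum_iW_i|^\gamma\le2\sum_iE|W_i|^\gamma$ (von Bahr and Esseen, 1965).
- Let $\chi_i\ge0$ be i.i.d. with $P(\chi>z)\sim cz^{-\alpha}$ and $c>0$. For $1<\alpha<2$, $r^{-1/\alpha}\sum_i(\chi_i-E\chi)$ has a mean-zero, totally right-skewed $\alpha$-stable limit. For $\alpha=2$, normalization by $(r\log r)^{1/2}$ gives a nondegenerate normal limit (Feller, 1971, Section XVII.5).

**Step 1: an ideal subsample.** Rescale $\Lambda_0$ and the relative risks so that $\theta_{x_0}=1$. This changes neither $s$ nor $\phi$. Put
$$\nu_x=R_x/R,\qquad s_x=x-\bar x=\sum_{x'}\nu_{x'}(x-x'),\qquad\omega_x=V_S^{1/2}/\|Bs_x\|.$$
Because $x\in\{0,1\}^p$, there is no cancellation within any coordinate of $s_x$. Hence $\|Bs_x\|\asymp1-\nu_x$. It follows that
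$$R(u)\asymp e^{-u},\qquad\omega_{x_0}(u)\asymp e^{(\theta-1)u},\qquad\omega_x(u)\asymp1\quad(x\ne x_0).$$

Until Step 6, let the draws $(X_i,H_i)$ be i.i.d. with density $R_xv/\omega_x$ and masses $\omega_i/r$, where $\omega_i=\omega_{X_i}(H_i)$. Write $U^*$ for the resulting estimating function.

The marginal density of $H_i$ satisfies $q(u)\asymp e^{-\theta u}v(u)$, and $P(X_i=x_0\mid H_i)$ is bounded away from zero. The function $v$ is bounded, because $EC<\infty$. Put $\alpha=\theta/(\theta-1)$ and fix $\gamma$ with
$$1+\min(1/2,1/\theta)<\gamma<\min(2,\alpha).$$

**Step 2: errors in the risk sets.** Define
$$R_x^*(u)=\frac1r\sum_jI(X_j=x,H_j\ge u)\frac{\theta_x\omega_j}{v(H_j)},\qquad
\epsilon(u)=e^u|R_{x_0}^*-R_{x_0}|+e^{\theta u}\sum_{x\ne x_0}|R_x^*-R_x|.$$
Then $ER_x^*=R_x$. Before centring, draw $j$ contributes to $r\epsilon(u)$ at most a constant times
$$\zeta_j(u)=I(H_j\ge u)e^{u+(\theta-1)H_j}/v(H_j).$$
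Since $\gamma<\alpha$ and $v$ is nondecreasing, direct integration gives
$$E\zeta_j(u)^\gamma\lesssim q(u)^{1-\gamma}.\tag{A6}$$

Given $H_i$, the contribution of the other draws to $\epsilon(H_i)$ therefore has $\gamma$th moment $\lesssim\{rq(H_i)\}^{1-\gamma}$. This bound is integrable, since $\int q^{2-\gamma}<\infty$.

Draw $i$ itself contributes $\lesssim1/\{rq(H_i)\}$. With probability tending to one, $\max_iH_i\le2\log r$, and so $\sum_i1/q(H_i)=O_P(r\log r)$. Using $\kappa(z)\le\min(z,z^\gamma)$, we conclude that
$$r^{-1}\sum_i\kappa\{\epsilon(H_i)\}=O_P(r^{1-\gamma}).\tag{A7}$$
In particular, $r^{-1}\sum_i\epsilon(H_i)=o_P(1)$.

**Step 3: a uniform bound on the summands.** We claim that
$$M_r=1+\max_i\omega_i\frac{\sum_{x\ne X_i}R_x^*(H_i)}{\sum_xR_x^*(H_i)}=O_P(1).$$
The weight $\omega_i$ is bounded unless $X_i=x_0$ and $H_i\ge1$, and in that range $v\asymp1$. For such $i$, let $n_i$ count the draws with $H_j\ge H_i$, and let $n_i^0\ge1$ count those that also have $X_j=x_0$. Then
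$$rR_x^*(H_i)\lesssim n_i\quad(x\ne x_0),\qquad rR_{x_0}^*(H_i)\gtrsim\omega_in_i^0.$$
The $i$th term is thus $\lesssim n_i/n_i^0$.

Given all the $H_j$, list the draws in decreasing order of $H_j$. The indicators $I(X_j=x_0)$ stochastically dominate an i.i.d. Bernoulli sequence with positive mean. The strong law gives $\max_in_i/n_i^0=O_P(1)$, which proves the claim.

**Step 4: linearization.** For $\|h\|\le1$, write $U^*(\beta_0+h)=r^{-1}\sum_iN_i/D_i$, where, at $u=H_i$,
$$N_i=\omega_i\sum_x(X_i-x)e^{h^\top x}R_x^*/R,\qquad D_i=\sum_xe^{h^\top x}R_x^*/R.$$
The orders in Step 1 give $\|N_i-\omega_is_i\|+|D_i-1|\lesssim\epsilon(H_i)+\|h\|$. When $X_i=x_0$, this uses the fact that the $x_0$ term of $N_i$ vanishes. Step 3 gives $\|N_i/D_i\|\lesssim M_r$.

Now use the identity
$$\frac{N_i}{D_i}=\omega_is_i+(N_i-\omega_is_iD_i)+(1-D_i)\Big(\frac{N_i}{D_i}-\omega_is_i\Big).$$
Treating small and large $\epsilon(H_i)+\|h\|$ separately bounds the last term by a constant times $M_r[\kappa\{\epsilon(H_i)\}+\|h\|^2]$. The middle term equals
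$$-\omega_i\sum_xs_xR_x^*/R-\Big(\omega_i\sum_x\nu_xs_xx^\top\Big)h+O\{\|h\|\epsilon(H_i)+\|h\|^2\}.\tag{A8}$$
The matrices in parentheses are i.i.d. and bounded, with mean $\Psi$.

The average of the first term of (A8) is $-r^{-2}\sum_{i,j}\omega_i\omega_jK(Z_i,Z_j)$, where $K$ is the kernel of Lemma 1 with $L=\infty$. The summand is $\lesssim\zeta_j(H_i)$ in norm. By Step 2, the diagonal contributes $O_P(\log r/r)$.

Off the diagonal, the summand has a finite $\gamma$th moment by (A6). Its mean given $Z_i$ is zero, and its mean given $Z_j$ is $\omega_j(s_j-\phi_j)$. Subtract the latter mean, and apply the von Bahr–Esseen inequality twice to each of the sums over $i<j$ and $i>j$. The remainder is $O_P(r^{2/\gamma-2})$, which is $O_P(r^{1-\gamma})$.

With (A7), this gives, uniformly in $\|h\|\le1$,
$$U^*(\beta_0+h)=\frac1r\sum_i\omega_i\phi_i-\Psi h+O_P(r^{1-\gamma})+o_P(\|h\|)+O_P(\|h\|^2).\tag{A9}$$

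**Step 5: the limit.** The vectors $\omega_i\phi_i$ have mean zero. Let $\xi_0=-\int_0^\infty s_{x_0}v\,du$. This vector is nonzero, because each coordinate of $s_{x_0}$ has constant sign. For $X=x_0$ and $H\ge1$, we have $\phi=\xi_0/v(H)+O(e^{-(\theta-1)H})$. Hence
$$\omega\phi=\xi_0\chi+O(1+H),\qquad\chi=I(X=x_0,H\ge1)\,\omega/v(H).$$

As $u\to\infty$, the quantities $e^{-(\theta-1)u}\omega_{x_0}(u)$ and $v(u)$ have finite positive limits. So does $e^{\theta u}P(X_i=x_0,H_i>u)$. Therefore $P(\chi>z)\sim cz^{-\alpha}$ for some $c>0$. The $O(1+H)$ term has finite variance.

Note that $\alpha>2$ exactly when $\theta<2$, and that $1-1/\alpha=1/\theta$. The central limit theorem and the result quoted from Feller now give the three stated limits for $h_r=\Psi^{-1}r^{-1}\sum_i\omega_i\phi_i$, with $\xi$ proportional to $\Psi^{-1}\xi_0$.

Let $a_r$ denote the corresponding error rate, so that $r^{1-\gamma}=o(a_r)$. For any fixed $\eta>0$, (A9) shows that $(h-h_r)^\top U^*(\beta_0+h)<0$ on the sphere $\|h-h_r\|=\eta a_r$, with probability tending to one. The function $U^*$ is the gradient of a concave function. It therefore has a root inside that sphere and none outside. The root is $\beta_0+h_r+o_P(a_r)$.

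**Step 6: return to the actual design.** Let $\tilde\pi_i\propto\|Bs_i\|$. By Lemma 1(b), its total variation distance from $\pi^S$ is $O_P(\rho_n)$. Since $r\rho_n\to0$, the two designs can be coupled to select the same records with probability tending to one.

Generate the draws from $\tilde\pi$ by rejection sampling from uniform indices. This uses $O_P(r)$ proposals, which are distinct with probability tending to one because $r^2=o(n)$. The selected records can thus be coupled with the i.i.d. draws of Step 1.

By Lemma 1(b) and conditional Markov inequality, the sum over the draws of $\big|\|\hat B\hat s_i\|/\|Bs_i\|-1\big|$ is $O_P(r\rho_n)=o_P(r^{-1/2})$. Up to a common factor, which does not affect the root, the actual weights are therefore $\omega_i\{1+o_P(r^{-1/2})\}$ uniformly in $i$.

This changes every normalized risk-set weight by a factor $1+o_P(r^{-1/2})$. It therefore changes every $N_i/D_i$ by at most $M_r\,o_P(r^{-1/2})$, and the conclusion of Step 5 persists. Finally, $\hat\beta_{\rm full}-\beta_0=O_P(n^{-1/2})$ is negligible. ∎

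### Proof of Corollary 1

The pilot estimator is consistent by Lemma 1. By the law of large numbers and the monotonicity of the risk-set sums, the pilot risk-set mean converges to $\bar x$ uniformly on bounded $u$-intervals. It is also bounded. Thus (A3) applies with $t=|s|$ and gives
$$V_\lambda=\frac2\Psi\,E\frac{\phi^2}{(1-\lambda)|s|+2\lambda\Psi}.\tag{A10}$$

(a) The denominator is at most one, so $V_\lambda\ge2E\phi^2/\Psi$. Take model (2), again dropping the factor $m\{0\}$. Then $\Psi\le D+1$, and (A5) gives
$$E\phi^2\ge\int_0^1\frac{(1-u)^2e^{-2u}}{e^{-u}v(u)}\,du.$$
The right side is positive and does not depend on $D$. Since $V_*\le16e^2/D^2$, the ratio $V_\lambda/V_*$ tends to infinity with $D$.

(b) For small $c$, we have $v\le c$ everywhere and $v=c$ on $[1,\infty)$. Hence $\Psi\asymp d\asymp c$.

Failures with $X=1$ have $|s|$ bounded below and $|\phi|\le1+\theta H$. They contribute $O(1)$ to (A10).

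For failures with $X=0$, we have $|s|=\bar x(u)\asymp e^{-(\theta-1)u}$ and
$$\phi=-\bar x(u)+v(u)^{-1}\int_0^u\bar x\,v.$$
Uniformly in small $c$, this residual is bounded, and it is at least $\frac12\int_1^2\bar x$ for all large $u$. Therefore
$$V_\lambda\asymp\int_0^\infty\frac{e^{-u}}{e^{-(\theta-1)u}+c}\,du.$$
Splitting the integral at $u=\log(1/c)/(\theta-1)$ gives the three orders. ∎

### Proof of Theorem 4

By (A5), $\mathcal T_1\psi$ is positive on $(0,1)$, zero on $[1,D]$ and negative afterwards. On $[1,D]$,
$$e^{\theta u}\mathcal T_\theta\psi(u)=1-\frac{e^{\theta-1}-1}{\theta-1}<0,$$
so $\mathcal T_\theta\psi$ has a single zero. Up to a null set, $\mathcal E=\{\phi\ne0\}$ thus consists of all failures except those with $X=0$ and $H\in[1,D]$.

By Lemma 1(b), $\pi^\phi$ gives total probability $O_P(\rho_n)$ to records outside $\mathcal E$. Since $r\rho_n\to0$, with probability tending to one none of them is drawn.

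Within $\mathcal E$, the records with $|\hat\phi_i|\le r^{-1/2}$ have $\mathbb P_n$-mass $o_P(1)$, again by Lemma 1(b). Their $P^*$-mass is then $o_P(1)$ by Markov's inequality. The remaining records have $(n\pi_i^\phi)^{-1}=O_P(r^{1/2})$ uniformly. Conditional Chebyshev inequality now gives $P^*g\to P(gI_{\mathcal E})$ in probability for every bounded $g$.

The function $1/v$ is bounded in model (2). The risk-set sums therefore converge pointwise, and they converge uniformly because they are monotone with continuous limits. These limits are positive on bounded intervals, and the summands $X-\bar X_{P^*}$ are bounded.

Dropping the factor $m\{0\}$, write $R_0=e^{-u}$, $R_1=e^{-\theta u}$ and $\tilde R_0(u)=\int_u^\infty I(t\notin[1,D])e^{-t}\,dt$. Then $U_{P^*}(\beta_0+h)$ converges in probability to a positive multiple of
$$\int_0^\infty\frac{\tilde R_0R_1v}{\tilde R_0+e^hR_1}\,du-\int_{u\notin[1,D]}\frac{e^hR_0R_1v}{\tilde R_0+e^hR_1}\,du.$$

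On $[D/\theta,D]$ we have $\tilde R_0=e^{-D}\ge R_1$ and $R_1v\ge1/e$. The first integral is therefore at least
$$\frac{D(1-1/\theta)}{e(1+e^h)}.$$
The second integral is at most
$$\int_0^1R_0v\,du+e^h\int_D^\infty\psi\,du\le1+e^{\theta-1}+e^{h-1}.$$
The limit is positive when $D$ is large. Since $U_{P^*}$ is nonincreasing, with probability tending to one it has no root in $(-\infty,\beta_0+h]$. The consistency of $\hat\beta_{\rm full}$ follows from Lemma 1. ∎
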